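# ε-Good Action Identification in Fixed-Budget Monte Carlo Tree Search with General Backups

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider fixed-budget identification of an $\varepsilon$-good root action in search trees of any depth. Nodes may use any coherent backup rule, such as a maximum, a minimum, an expectation, a tail average, or a blend of mean and maximum.

Our main result concerns trees in which maximization and minimization do not alternate below the root. On every such tree of bounded branching, a covering quantity $H(\varepsilon)$ determines the minimax error exponent, up to factors subexponential in the depth and polynomial in $1/\varepsilon$, and a constant rescaling of $\varepsilon$. One $\varepsilon$-agnostic algorithm attains it. When a single rule is repeated for $d$ levels, the necessary and sufficient budget is $e^{Cd+o(d)}$, where $C$ is the *Shannon capacity* of the rule.

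We also give a guarantee for alternating trees, and show that the capacity law fails there. For the binary blend with weight $\lambda$ on the extremum, the exponent per level is $\lambda^2/2+O(\lambda^4)$ without alternation and $\Theta(\lambda^2\log(2/\lambda))$ with it.

## 1 Introduction

Monte Carlo Tree Search (MCTS) chooses an action at the root of a large tree from noisy evaluations of its leaves [2, 3]. A *backup rule* turns the values of a node's children into the value of the node. Identification theory has concentrated on the exact maximum and minimum [5, 6, 7]. Search programs also average over chance events and blend the extremum with the mean [2, 4].

Li, Nguyen and Jun [1] gave a fixed-budget guarantee for depth-2 max–min trees. Their algorithm is *$\varepsilon$-agnostic*: one run carries a guarantee for every tolerance $\varepsilon$. They ask for fixed-budget guarantees for deeper trees, for chance nodes, and for backups other than max–min.

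In this paper we treat these three extensions together, by asking how many samples a backup rule costs. With $b$ children per node and depth $d$, averaging needs a budget independent of $d$, while maximizing needs about $b^d$. Rules in between pose two difficulties. The best direction at a node is known only after its children have been evaluated, so direct recursion visits every leaf. Applying a nonlinear rule to subsampled values is cheaper, but creates a bias that accumulates over the levels.

Our answer views a backup rule as a noisy channel from a player's choice to the next node. The contributions are:

1. An $\varepsilon$-agnostic algorithm and a matching lower bound for every tree without alternation below the root (Theorems 2 and 3).
2. A capacity law: the effective branching factor of a repeated rule is exactly $e^C$ (Corollary 4). For the even blend of mean and maximum on a binary tree, it is about $1.14$.
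3. A guarantee for all alternating trees (Theorem 5). Its exponent is optimal up to a constant for blended minimax, where it exceeds the capacity by an unbounded factor (Theorem 6).

These bounds are minimax over the leaf means of a given tree, and they are sharp in their dependence on depth. They complement the gap-dependent depth-2 bounds of [1] and do not refine them. Appendix A discusses earlier work and the origins of the tools we use.

## 2 Preliminaries

**Model.** The root has $K$ actions, with $2\le K\le b$. Each action heads a subtree of depth at most $d\ge1$, whose nodes have at most $b$ children. Leaf $\ell$ has a 1-sub-Gaussian reward distribution with unknown mean $x_\ell\in[0,1]$. For a function $f$ on nodes, $f[s]$ is the vector of its values at the children of $s$. Logarithms are natural.

Each internal node $s$ below the root has a known nonempty compact convex set $P_s$ of distributions on its children. The node is *maximizing* or *minimizing*, with backup
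$$F_s(v)=\max_{p\in P_s}\langle p,v\rangle\qquad\text{or}\qquad F_s(v)=\min_{p\in P_s}\langle p,v\rangle .$$
These are the coherent rules of [25]. Values are $V(\ell)=x_\ell$ and $V(s)=F_s(V[s])$. They are 1-Lipschitz in $x$ for the sup norm. A chance node has $|P_s|=1$ and counts as either type.

The tree is *one-sided* if, within each action's subtree, all nodes have the same type. The max–min trees of [1] are one-sided with $d=1$.

**Fixed-budget interaction.** The learner samples $T$ leaves adaptively and recommends an action $\hat i_T$. Let $\mathcal G_\varepsilon$ be the set of actions whose value is within $\varepsilon$ of the best. Let $T^\star(\varepsilon)$ be the least budget at which some learner has $\mathbb P(\hat i_T\notin\mathcal G_\varepsilon)\le1/8$ on every instance of the tree.

**Capacity and coverage.** A *policy* picks one element of $P_s$ at each node, and so defines a random walk down a subtree. For a set $S$ of leaves below action $i$, let $r_i(S)$ be the largest probability, over policies, that the walk ends in $S$.

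**Definition 1.** The *capacity* of node $s$ is
$$C_s=\min_q\max_{p\in P_s}\mathrm{KL}(p\|q)\le\log b .$$
The *path capacity* $\bar C$ is the largest sum of capacities along a path from an action to a leaf. The *coverage* is $H(\varepsilon)=\max_iH_i(\varepsilon)$, where
$$H_i(\varepsilon)=\min\big\{\|Q\|_1:\ Q(S)\ge r_i(S)-\varepsilon\ \text{ for all }S\big\}$$
and $Q$ ranges over nonnegative measures on the leaves below $i$.

We use the redundancy–capacity theorem [19]. It says that $C_s$ is the Shannon capacity of the channel whose rows are the elements of $P_s$. It also says that the minimizer $q_s$ is a mixture of elements $p\in P_s$ with $\mathrm{KL}(p\|q_s)=C_s$. In particular $q_s\in P_s$.

The coverage is nonincreasing in $\varepsilon$ and satisfies $1-\varepsilon\le H(\varepsilon)\le b^d$.

## 3 Annealed Rollouts for MCTS

The core of the method estimates the value of one maximizing subtree from exact leaf values. A minimizing subtree reduces to this case under $x\mapsto1-x$. Reward noise and the comparison of root actions are handled in Appendix B.4.

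### 3.1 From backups to regularized backups

At a maximizing node define
$$\phi_s(v)=\max_{p\in P_s}\{\langle p,v\rangle-\mathrm{KL}(p\|q_s)\},$$
and let $p_s(v)$ be the unique maximizer.

The algorithm has rounds $j=0,\dots,k$. Round $j$ measures the value of $s$ in units of a temperature $\sigma_j(s)$, which falls with both the round and the depth. Given $\rho\in(0,1]$ and $L,M,\sigma_*>0$, put
$$\beta_s=e^{-(C_s+14\rho)/M},\quad g=e^{L/M},\quad \sigma_j(o)=\sigma_*e^{(\bar C+14\rho d)/M}g^{-j},\quad \sigma_j(s')=\beta_s\sigma_j(s).\tag{1}$$
Here $o$ is the top node of the subtree and $s'$ is any child of $s$. Note that $\sigma_0\ge\sigma_*$ everywhere.

### 3.2 Estimates and rollouts

Fix $\rho\in(0,1]$ and $L\ge1$, and set
$$\gamma=\frac{e^{-L}}2,\quad M=\frac{14+\log b}{\gamma\rho},\quad\sigma_*=\frac1M,\quad c_*=\frac{\rho}{2M},\quad t=\frac1\rho\log\frac1{c_*},\quad n_m=\lceil2t^2\rceil8^m .$$
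Then $\beta_s\ge1/2$, $1-\beta_s\le\gamma\rho$, $g\le2$ and $t\ge\max\{3,1/\rho\}$.

Let $Z_0(s)=M$ at internal nodes and $Z_0(\ell)=x_\ell/\sigma_0(\ell)$ at leaves. Every call below uses fresh randomness.

> **Algorithm 1.** Return $\sigma_k(o)\,\mathrm{Est}_k(o)$.
>
> **$\mathrm{Est}_j(s)$.** For $m=1,\dots,k$, call $\mathrm{Coin}_{j-m}(s)$ until $n_m$ ones have appeared. Let $W_m$ be a sum of independent $\mathrm{Exp}(1)$ variables, one for each call. Return
> $$g^jZ_0(s)+\sum_{m=1}^kg^m\big((\log\Gamma)'(n_m)-\log W_m\big).$$
>
> **$\mathrm{Coin}_j(s)$.** If $s$ is a leaf or $j<0$, return 1. Otherwise:
>
> 1. Call $\mathrm{Est}_j$ at $s$ and at its children, obtaining $\hat Z$. Put $\hat c=\hat Z(s)-\beta_s(\phi_s(\hat Z[s])+C_s+\rho)$. With probability $1-e^{-(\hat c-3\rho)_+}$, return a Bernoulli$(\gamma)$ draw.
> 2. With probability $1-\beta_s$, return 1.
> 3. Call $\mathrm{Est}_j$ again at the children, obtaining $\tilde Z[s]$. Draw a child $s'$ from $p_s(\tilde Z[s])$ and return $\mathrm{Coin}_j(s')$.

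Write $u_j(s)=\mathbb P(\mathrm{Coin}_j(s)=1)\in[\gamma,1]$. The deterministic quantities that $\mathrm{Est}_j$ estimates are given by
$$Z_{j+1}=g\,(Z_j+\log u_j).\tag{2}$$

### 3.3 Performance guarantee

**Theorem 2 ($\varepsilon$-agnostic error bound).** *For every $b$ and $\eta>0$ there is a constant $\kappa$ with the following property. On every one-sided tree there is an algorithm, not depending on $\varepsilon$, such that for all instances, all $T$ and all $\varepsilon\in(0,1)$,*
$$\mathbb P(\hat i_T\notin\mathcal G_\varepsilon)\le\kappa\exp\left(-\frac{T\varepsilon^\kappa}{\kappa\,e^{\eta d}\,H(\varepsilon/32)}\right).$$

### 3.4 Proof roadmap

The proof maintains an invariant: $\sigma_jZ_j$ is a supersolution of the regularized backup equations, and it exceeds $V$ by at most $M\sigma_j$.

**Key idea: a round gains $L$ and costs about $e^L$.** The map $\phi_s$ is convex in $v$, while $e^{\phi_s}$ is concave in $e^v$. Update (2) is essentially a Newton step in the variable $e^v$.

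- Concavity preserves the supersolution property.
- Convexity shows that the largest excess drops by $L$ temperature units.
- About $\bar C/L$ rounds therefore suffice.
- Since $u_j\ge\gamma$, each round multiplies the cost by $e^{L+O(\log L)}$.

The total cost is about $e^{\bar C}$. Estimation errors do not accumulate over rounds, because the error of $\mathrm{Est}_j(s)$ has the same law for all $j$ and $s$. It acts as one fixed smoothing of $\phi_s$.

Finally, we make the player declare how much relative entropy it spends. This replaces $e^{\bar C}$ by the coverage. The full proof is in Appendix B.

## 4 Lower Bound and the Capacity Law

**Theorem 3 (lower bound).** *Fix a one-sided tree and $\varepsilon\in(0,1/2)$. For every algorithm with budget $T$, some instance with unit-variance Gaussian rewards has*
$$\mathbb P(\hat i_T\notin\mathcal G_\varepsilon)\ge\frac14\exp\left(-\frac{T}{2H(2\varepsilon)}\right).$$

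The hard instances hide one rarely sampled set of leaves that some policy can reach. Theorem 2 shows that, up to its stated slack, no arrangement of leaf means is harder.

**Corollary 4 (capacity law).** *Let each action head a complete $b$-ary tree of depth $d$, whose nodes all use one rule of capacity $C$. For every fixed $\varepsilon\in(0,1/2)$,*
$$\lim_{d\to\infty}\frac1d\log T^\star(\varepsilon)=C.$$

Both proofs are in Appendix C.

**Special cases.** For a symmetric rule, $q_s$ is uniform. With $\mathrm{Ent}$ denoting Shannon entropy, we obtain:

| Backup | Effective branching factor $e^C$ |
|---|---|
| expectation | $1$ |
| maximum or minimum | $b$ |
| mean of the $m$ smallest children | $b/m$ |
| $(1-\lambda)\,\text{mean}+\lambda\max$ | $b\exp\big(-\mathrm{Ent}(\lambda+\tfrac{1-\lambda}b,\tfrac{1-\lambda}b,\dots,\tfrac{1-\lambda}b)\big)$ |

For $b=2$, the last rule has $C=\lambda^2/2+O(\lambda^4)$, and $C\le\lambda^2$ for all $\lambda$.

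## 5 Alternating Trees: A Positive and a Negative Result

**Theorem 5 (all trees).** *There is a universal constant $c_0$ such that for every $b$ and $\rho\in(0,1]$ there is a constant $\kappa$ with the following property. On every tree there is an algorithm, not depending on $\varepsilon$, such that for all instances, all $T$ and all $\varepsilon\in(0,1)$,*
$$\mathbb P(\hat i_T\notin\mathcal G_\varepsilon)\le\kappa\exp\left(-\frac{T\varepsilon^\kappa}{\kappa\,(b/\rho)^{c_0(\bar C+\rho d)}}\right).$$

If each level has capacity $C\le1$, taking $\rho=C$ gives an exponent $O(C\log(b/C))$ per level. The logarithm cannot be removed.

**Theorem 6 (blended minimax).** *Let two actions head complete binary trees of depth $d$. Let the levels alternate between $(1-\lambda)\,\mathrm{mean}+\lambda\max$ and $(1-\lambda)\,\mathrm{mean}+\lambda\min$. There are universal constants $c_1,c_2>0$ such that for all $\lambda\in(0,1]$ and $\varepsilon\in(0,0.4]$,*
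$$c_1\lambda^2\log\frac2\lambda\le\liminf_{d\to\infty}\frac{\log T^\star(\varepsilon)}d\le\limsup_{d\to\infty}\frac{\log T^\star(\varepsilon)}d\le c_2\lambda^2\log\frac2\lambda .$$

This tree has the same capacities and coverage as its one-sided version. With exact backups, alternation permits pruning and makes search cheaper [23]. With small $\lambda$, it makes search exponentially more expensive.

**Proof strategy.** Theorem 5 uses short Newton steps, which need no convexity (Appendix D). For the lower bound in Theorem 6, a block of $O(\lambda^{-2})$ levels makes a noisy copy of a secret bit, and each query exposes the original with probability $O(\sqrt\lambda)$. We chain such blocks and let the players undo faulty copies. Two players are needed so that someone has an interest in restoring either value of the bit (Appendix E).

## 6 Conclusions

Without alternation, the exponential cost of a backup rule is its Shannon capacity, and coverage extends this law to irregular trees. With alternation, the exponent can be larger by a logarithmic factor.

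The constant $\kappa$ in our proofs is large, and computing an optimal covering measure for an irregular tree may be expensive. Open problems include the best trade-off between $\eta$ and $\kappa$, the exact constant in Theorem 6, and a version of coverage that adapts to the gaps of the instance.

# Appendix

## A Related Work

**Identification and alternative backups.** The closest work is [1], from which we take the fixed-budget, $\varepsilon$-agnostic objective. The fixed-confidence results [5, 6, 7] bound the cost by sums over all leaves. Convergence rates are known for regularized backups [8] and for nested CVaR backups [9]. These analyses do not determine the exponential dependence on depth.

**Planning with chance nodes.** Sparse sampling [10] and its refinements [11] remove the dependence on the number of chance outcomes. Multilevel recursions [12, 13] give bounds of the form $A^{O(h)}\mathrm{poly}(1/\varepsilon)$ for $h$ decisions among $A$ actions. Such bounds count decisions, however little a decision influences the next node. Reading the blend as a decision offered with probability $\lambda$ leads to an exponent linear in $\lambda$. Corollary 4 shows that the true exponent is quadratic.

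**Borrowed ideas.**

- Coverage is a smoothed form of coverability [20], closely related to smooth max-information in channel simulation [27].
- The exponential change of variables comes from KL control [16].
- Iterating on supersolutions appears in optimal stopping [14, 15].
- Sampling earlier iterates more heavily is the multilevel Picard device used in [12].
- The waiting-time estimator with a known error law is Huber's [17].
- The root procedure is successive elimination [24], and Appendix C uses Shannon's random coding.
- The norm in Appendix D is modelled on the small-data argument for quadratic backward equations [21].
- Undoing faulty steps comes from interactive coding [22].

## B Proof of Theorem 2

We drop the subscript $s$ when the node is clear.

### B.1 Regularization and noise

**Lemma 7.** *At a maximizing node, for all vectors $v,y$:*

*(a) $F(v)-C\le\phi(v)\le\langle p(v),v\rangle\le F(v)$, $\ \phi(0)=0$, and $\phi(v+y)\le\phi(v)+F(y)$.*

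*(b) $\langle p(v),y\rangle+\mathrm{KL}(p(v)\|p(v+y))\le\phi(v+y)-\phi(v)\le\log\langle p(v),e^y\rangle$.*

*Proof.* Part (a) follows from the definitions, since $0\le\mathrm{KL}(p\|q)\le C$ on $P$ and $q\in P$.

The point $p(v)$ is the I-projection onto $P$ of the distribution proportional to $qe^v$. The Pythagorean inequality for I-projections [18] therefore reads
$$\langle p,v\rangle-\mathrm{KL}(p\|q)\le\phi(v)-\mathrm{KL}(p\|p(v))\qquad(p\in P).$$
Applying it at $v+y$ with $p=p(v)$ gives the left inequality of (b). For the right one, add $\langle p,y\rangle$ to both sides and maximize over $p$, using $\langle p,y\rangle-\mathrm{KL}(p\|p')\le\log\langle p',e^y\rangle$. ∎

**Lemma 8.** *For $0\le j\le k$ we have $\mathrm{Est}_j(s)=Z_j(s)+\xi$, where the law of $\xi$ does not depend on $j$, $s$ or $x$. Moreover $\mathbb E\xi=0$, $\mathbb Ee^{\pm t\xi}\le e$ and $\mathbb Ee^{\pm\xi}\le e^\rho$.*

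*Proof.* Since $u_i=1$ for $i<0$, unrolling (2) gives $Z_j=g^jZ_0+\sum_{m=1}^kg^m\log u_{j-m}$.

By thinning of a Poisson process, $u_{j-m}(s)W_m$ has law $\mathrm{Gamma}(n_m,1)$. Hence $\xi=\sum_mg^m\xi_m$, where the variables
$$\xi_m=(\log\Gamma)'(n_m)-\log\big(u_{j-m}(s)W_m\big)$$
are independent and centered, with fixed laws.

For $z\ge1$ we have $(\log\Gamma)''(z)\le2/z$. So for $|a|\le n_m/2$,
$$\log\mathbb Ee^{a\xi_m}=\log\Gamma(n_m-a)-\log\Gamma(n_m)+a(\log\Gamma)'(n_m)\le2a^2/n_m .$$
Taking $a=\pm tg^m$ and using $g\le2$ gives $\log\mathbb Ee^{\pm t\xi}\le\sum_m2^{-m}\le1$. Jensen's inequality then gives $\mathbb Ee^{\pm\xi}\le e^{1/t}\le e^\rho$. ∎

Let $\boldsymbol\xi$ be a vector of independent copies of $\xi$. Define
$$\psi(v)=\mathbb E\phi(v+\boldsymbol\xi)+C+\rho,\qquad\bar p(v)=\mathbb E\,p(v+\boldsymbol\xi).$$
Lemma 7(b) and Jensen's inequality give $\phi(v)\le\mathbb E\phi(v+\boldsymbol\xi)\le\phi(v)+\rho$. Combining this with Lemma 7, averaged over $\boldsymbol\xi$, yields
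$$F+\rho\le\psi\le F+C+2\rho,\tag{3}$$
$$\langle\bar p(v),y\rangle\le\psi(v+y)-\psi(v)\le\log\langle\bar p(v),e^y\rangle,\tag{4}$$
$$\psi(gv)\le\psi(v)+(g-1)F(v)\le g\psi(v)-(g-1)\rho.\tag{5}$$

### B.2 Analysis of a generic round

Define the residual and the excess by
$$c_j(s)=Z_j(s)-\beta_s\psi_s(Z_j[s]),\qquad G_j(s)=Z_j(s)-V(s)/\sigma_j(s).$$
At leaves, $G_j=0$. Call round $j$ *sound* if $c_j\ge c_*$ and $G_j\le M$ at every internal node. In a sound round $G_j\ge0$, by $\psi\ge F$ and induction from the leaves.

**Lemma 9.** *Suppose $c=c_j(s)\ge c_*$. Let $e^{-\tilde c}$ be the probability that $\mathrm{Coin}_j(s)$ passes step 1 without returning. Then $\max\{0,c-5\rho\}\le\tilde c\le c$.*

*Proof.* Put $v=Z_j[s]$ and $p=p(v)$. We have $\hat c=c+\zeta$, where
$$\zeta=\xi+\beta\big(\mathbb E\phi(v+\boldsymbol\xi)-\phi(v+\boldsymbol\xi)\big)$$
and $\xi$ is independent of $\boldsymbol\xi$.

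Lemma 7(b) gives $-\zeta\le-\xi+\beta\log\langle p,e^{\boldsymbol\xi}\rangle$, so $\mathbb Ee^{-\zeta}\le e^{2\rho}$. Thus $e^{-\tilde c}\le\mathbb Ee^{-\hat c+3\rho}\le e^{-c+5\rho}$.

Lemma 7(b) also gives $\zeta\le\rho+\zeta'$, where $\zeta'=\xi-\beta\langle p,\boldsymbol\xi\rangle$. By independence and Jensen's inequality, $\mathbb Ee^{t\zeta'}\le e^2$. Since $z_+\le e^{tz}/(et)$ and $t\ge3$,
$$\mathbb E(\zeta'-\rho)_+\le e^{-t\rho}=c_* .$$
Using Jensen's inequality and $c_*\le\min\{c,\rho\}$, we conclude that
$$\tilde c\le\mathbb E(\hat c-3\rho)_+\le(c-c_*)+\mathbb E(\zeta'-\rho)_+\le c.\qquad∎$$

**Lemma 10.** *Every round is sound.*

*Proof.* From $e^z-1\ge z$ we get $M(1-\beta)\ge\beta(C+14\rho)$. Since $\beta\ge1/2$,
$$M(1-\beta)-\beta(C+2\rho)\ge6\rho.\tag{6}$$
We have $Z_0\le M$ everywhere, so (3) and (6) give $c_0\ge6\rho$. Also $G_0\le M$. Thus round 0 is sound.

Assume round $j<k$ is sound, and omit the index $j$. With $\bar p=\bar p(Z[s])$, the definition of Coin gives
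$$u(s)=\gamma+e^{-\tilde c}(w-\gamma),\qquad w=1-\beta+\beta\langle\bar p,u[s]\rangle.\tag{7}$$

*The residual stays positive.* By (7), Lemma 9 and the weighted AM–GM inequality,
$$u(s)\ge e^{-c}w\ge e^{-c}\langle\bar p,u[s]\rangle^\beta.$$
Put $Z'=Z+\log u$. The right inequality in (4) gives
$$Z'(s)\ge\beta\psi(Z[s])+\beta\log\langle\bar p,u[s]\rangle\ge\beta\psi(Z'[s]).$$
Multiplying by $g$ and applying (5) gives $c_{j+1}(s)\ge\beta(g-1)\rho\ge c_*$.

*The excess drops.* The left inequality in (4), together with (3), gives
$$G(s)\le c+\beta\big(\langle\bar p,G[s]\rangle+C+2\rho\big).$$
Put $D=M-G\ge0$. By (6) and Lemma 9,
$$D(s)+\tilde c\ge\beta\langle\bar p,D[s]\rangle+\rho.\tag{8}$$

We claim that $u\le\gamma(2+D)$ at every node. At a leaf this holds because $D=M\ge1/\gamma$. Suppose it holds at the children of $s$. Then $1-\beta\le\gamma\rho$ and (8) give
$$w-\gamma\le\gamma\big(\rho+1+\beta\langle\bar p,D[s]\rangle\big)\le\gamma\big(1+D(s)+\tilde c\big)\le\gamma e^{\tilde c}\big(1+D(s)\big).$$
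Substituting in (7) proves the claim. Therefore
$$G+\log u\le M-D+\log\big(\gamma(2+D)\big)\le M+\log(2\gamma)=M-L .$$
Hence $G_{j+1}=g(G+\log u)\le e^{L/M}(M-L)\le M$. ∎

### B.3 Counting queries

**Lemma 11.** *Consider a recursion of estimates and rollouts with the following properties, where $A\ge1$.*

- *At a leaf, an estimate makes one query and a rollout makes none.*
- *At an internal node, a round-$j$ estimate calls the round-$(j-m)$ rollout at most $A8^m$ times in expectation, for $1\le m\le j$. Each count is a stopping time.*
- *At an internal node, a round-$j$ rollout calls at most $3b$ round-$j$ estimates at the node and its children. It then continues at no more than one child.*

*Then a round-$j$ estimate makes at most $R^je^{\rho d}$ queries in expectation, where $R=96Ab/\rho$.*

*Proof.* Let $e_j(h)$ and $a_j(h)$ be the largest expected costs of an estimate and of a rollout at height at most $h$. By Wald's identity,
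$$a_j(h)\le a_j(h-1)+3b\,e_j(h),\qquad e_j(h)\le\max\Big\{1,\sum_{m=1}^jA8^ma_{j-m}(h)\Big\}.$$
Suppose $e_i(h)\le R^ie^{\rho h}$ for all $h$ and all $i<j$. Summing over heights gives $a_i(h)\le(6b/\rho)R^ie^{\rho h}$. Since $\sum_{m\ge1}(8/R)^m\le16/R$, the bound for $e_j$ follows. ∎

**Proposition 12.** *For every $b$ and $\eta\in(0,1]$ there is $\kappa$ such that the following holds for all $\theta\in(0,1/2]$. The value of any maximizing subtree can be estimated within $\theta$, with probability at least $0.9$, using at most $\kappa\theta^{-\kappa}e^{\bar C+\eta d}$ exact leaf queries in expectation.*

*Proof.* Take $k=\lceil(\bar C+14\rho d+M\log(2/\theta))/L\rceil$, so that $M\sigma_k(o)\le\theta/2$. The output of Algorithm 1 differs from $V(o)$ by $\sigma_k(o)(G_k(o)+\xi)$. Here $0\le G_k\le M$, and $\mathbb P(|\xi|>M)\le2e^{1-tM}<0.1$.

Lemma 11 applies with $A=\lceil2t^2\rceil/\gamma$. Fix $\rho=\eta/32$. As $L\to\infty$, we have $\log R=L+O(\log L)$, with a constant depending on $b$ and $\eta$. Choose $L$ so that
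$$\frac{\log R}{L}\le1+\frac{\eta}{4(14+\log b)}.$$
Since $\bar C\le d\log b$, we get $k\log R+\rho d\le\bar C+\eta d+O(\log(2/\theta))$. ∎

### B.4 From capacity to coverage, and to a fixed budget

**Lemma 13.** *For every $b$ and $\eta>0$ there are $b',\kappa$ with the following property. Let a maximizing subtree have coverage $H=H_i(\theta/2)$, where $\theta\le1/2$. Then there is a maximizing tree of depth at most $2d$ and branching at most $b'$ such that:*

- *its path capacity is at most $\log H+\eta d+\kappa\log(1/\theta)$;*
- *each of its leaves is a copy of an original leaf or has known value 0;*
- *its value $V'$ satisfies $V-3\theta/4\le V'\le V$ for every $x$.*

*Proof.* Merge each run of $a$ levels into one level, with $a$ chosen below. The set $P_s$ of a merged node consists of the laws of the exit node under policies. It is compact, and it is convex because the flow constraint at each original node is a convex cone. Values are unchanged. The merged tree has branching at most $B=b^a$ and depth at most $n=\lceil d/a\rceil$.

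Let $Q$ attain the coverage. At each merged node, let $\tilde q_s$ be the average of the uniform distribution and the conditional law of the next node under $Q$. Use the uniform distribution alone where that law is undefined. Then $\tilde q_s\ge1/(2B)$.

**Step 1: every policy usually spends little relative entropy.** Fix a policy with leaf law $P$, and put $\alpha=\theta/12$. At step $\tau$ of its walk, let $Y_\tau$ be the ratio $p_s/\tilde q_s$ at the chosen child, and let $K_\tau=\mathrm{KL}(p_s\|\tilde q_s)$. We use three bounds.

- The set $S=\{\ell:P(\ell)>Q(\ell)/\alpha\}$ has $Q(S)\le\alpha$, and hence $P(S)\le\theta/2+\alpha$. Outside $S$,
$$\sum_\tau\log Y_\tau\le\log(H/\alpha)+n\log2.$$
- The conditional mean of $1+1/Y_\tau$ is at most 2. By Markov's inequality, except with probability $\alpha$,
$$\sum_\tau\log(1+1/Y_\tau)\le n\log2+\log(1/\alpha).$$
- The variable $\log(1+Y_\tau)$ lies in $[0,\log3B]$ and has conditional mean at least $K_\tau$. By the Azuma–Hoeffding and AM–GM inequalities, except with probability $\alpha$,
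$$\sum_\tau K_\tau\le\sum_\tau\log(1+Y_\tau)+n+\log^2(3B)\log(1/\alpha).$$

Together these show that, with probability at least $1-3\theta/4$,
$$\sum_\tau\lceil K_\tau\rceil\le\Lambda:=\log H+4n+\big(2+\log^2(3B)\big)\log(1/\alpha).$$

**Step 2: enforce this allowance.** The new tree starts at $(o,\Lambda)$. At a node $(s,z)$ with $s$ internal, a plain maximum chooses an integer $0\le h\le\min\{z,\lceil\log2B\rceil\}$ for which
$$P_{s,h}=\{p\in P_s:\mathrm{KL}(p\|\tilde q_s)\le h\}$$
is nonempty. If there is no such $h$, the node is a leaf of value 0. The choice $h$ leads to a node with rule $P_{s,h}$ and children $(s',z-h)$. A node $(\ell,z)$ is a copy of leaf $\ell$.

Induction from the leaves gives $V'\le V$. Following an optimal original policy and declaring $h=\lceil K_\tau\rceil$ gives $V'\ge V-3\theta/4$, by Step 1.

The path capacity is at most $\Lambda+n\log(2+\log2B)$. It remains to choose $a$ so that $(4+\log(2+\log2B))/a\le\eta$. ∎

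**Lemma 14.** *Suppose that for each $\theta\le1/2$, each action and every $x$, the action's value can be estimated within $\theta$, with probability $0.9$, from at most $N(\theta)$ exact queries in expectation. Suppose $N\ge1$ is nonincreasing. Then an $\varepsilon$-agnostic algorithm satisfies, for a universal $c>0$,*
$$\mathbb P(\hat i_T\notin\mathcal G_\varepsilon)\le4K\exp\left(-\frac{c\,T\varepsilon^3}{Kd\log b\cdot N(\varepsilon/16)}\right).$$

*Proof.* In one run, replace each $x_\ell$ by the mean of $n_\theta=\lceil2\theta^{-2}\log(40b^d)\rceil$ samples, clipped to $[0,1]$. Draw these samples only when $\ell$ is first queried. With probability $0.95$, all these means are within $\theta$ of the truth. Abort the run after $20N(\theta)$ queries. The run then uses at most $S(\theta)=20N(\theta)n_\theta$ samples, and is accurate to $2\theta$ with probability at least $0.8$.

For $h=1,2,\dots$, put $\theta_h=2^{-h}$ and $m_h=\lfloor T\theta_h/(KS(\theta_h))\rfloor$. Stage $h$ takes the median of $m_h$ independent runs for each surviving action. It discards the actions whose median is more than $4\theta_h$ below the largest. At the first stage with $m_h=0$, output any survivor. The total cost is at most $T$.

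By Hoeffding's inequality, a median errs by more than $2\theta_h$ with probability at most $e^{-0.18m_h}$. If no median errs through stage $h$, an optimal action survives those stages and all survivors are $8\theta_h$-good.

Choose $h$ with $\varepsilon/16<\theta_h\le\varepsilon/8$. Since $m_{i}\ge2m_{i+1}$ for all $i$, the failure probability is at most $3Ke^{-0.18m_h}$. This bound is trivially true if $m_h=0$. Substituting the definition of $m_h$ finishes the proof. ∎

**Proof of Theorem 2.** Apply Proposition 12, with accuracy $\theta/4$, to the tree of Lemma 13. Use $\eta/8$ in both results, assuming $\eta\le1$ without loss of generality. This gives $N(\theta)=\kappa\theta^{-\kappa}e^{\eta d/2}H(\theta/2)$ for a suitable $\kappa$. Now apply Lemma 14, with $K\le b$ and $d\le(2/\eta)e^{\eta d/2}$. ∎

## C Proofs of Theorem 3 and Corollary 4

**Proof of Theorem 3.** Let action $i$ attain $H(2\varepsilon)$, and suppose first that its subtree is maximizing. Put
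$$\mathcal S=\{S:r_i(S)>2\varepsilon\},\qquad a=\tfrac12\min_{S\in\mathcal S}r_i(S)>\varepsilon.$$
In the base instance, the leaves below $i$ have mean 0 and all other leaves have mean $a$. Action $i$ is not $\varepsilon$-good there.

Let $n(S)$ be the expected number of samples from $S$ in the base instance. Let $S_0$ minimize $n$ over $\mathcal S$. If $n(S_0)>0$, the measure $n/n(S_0)$ is feasible for $H_i(2\varepsilon)$. Hence in all cases $n(S_0)\le T/H(2\varepsilon)$.

In the alternative instance, raise the means on $S_0$ to 1. Action $i$ now has value at least $2a$, so it is the only $\varepsilon$-good action. The divergence between the two transcript laws is $n(S_0)/2$. The Bretagnolle–Huber inequality [26] states that
$$P(E)+P'(E^c)\ge\tfrac12e^{-\mathrm{KL}(P\|P')}.$$
Taking $E=\{\hat i_T=i\}$ proves the claim.

If the subtree is minimizing, replace every mean $x$ by $1-x$. Then $i$ is the only $\varepsilon$-good action in the base instance, and is not $\varepsilon$-good in the alternative. The same argument applies with $E=\{\hat i_T\ne i\}$. ∎

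**Proof of Corollary 4.** By Theorems 2 and 3, it suffices to show that $\log H(\varepsilon)=Cd+O(\sqrt d)$ for each fixed $\varepsilon\in(0,1)$.

Discard the children with $q=0$, which no policy reaches, and write $q^d$ for the product law on leaves. Under a policy with leaf law $P$, the variable $\log(P/q^d)$ is a sum of $d$ terms. Their conditional means are at most $C$. Their conditional variances are at most a constant $v>0$ that depends only on $q$.

For the upper bound, take $a=\sqrt{vd/\varepsilon}$. By Chebyshev's inequality, the leaves with $P>e^{Cd+a}q^d$ have $P$-probability at most $\varepsilon$. So $Q=e^{Cd+a}q^d$ is feasible.

For the lower bound, draw one distribution for each level, independently, from the mixture that represents $q$. The resulting random policy has $\mathbb EP=q^d$, and all its conditional means equal $C$. Take $a=\sqrt{2vd/(1-\varepsilon)}$ and $S=\{P\ge e^{Cd-a}q^d\}$.

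Chebyshev's inequality gives $P(S)\ge(1+\varepsilon)/2$. So every feasible $Q$ has $Q(S)\ge(1-\varepsilon)/2$. By Markov's inequality, each leaf belongs to $S$ with probability at most $e^{a-Cd}$. Taking expectations gives $\|Q\|_1\ge\frac{1-\varepsilon}2e^{Cd-a}$. ∎

## D Proof of Theorem 5

At a minimizing node, put $\phi_s(v)=\min_{p\in P_s}\{\langle p,v\rangle+\mathrm{KL}(p\|q_s)\}$, with minimizer $p_s(v)$. Lemma 7 applies to $-\phi_s(-v)$. Define
$$B(v,v')=|\phi(v')-\phi(v)-\langle p(v),v'-v\rangle|.$$
At nodes of either type, Lemma 7 and the bound $e^z\le1+z+z^2$ for $z\le1$ give
$$\mathrm{KL}(p(v)\|p(v'))\le B(v,v'),\qquad B(v,v+y)\le\mathrm{Var}_{p(v)}(y)\ \text{ if }\|y\|_\infty\le\tfrac12,\tag{9}$$
$$B(v,gv)\le(g-1)C,\qquad|\phi(gv)-g\phi(v)|\le(g-1)C.\tag{10}$$
Hoeffding's lemma gives $B(v,v+y)\le\|y\|_\infty^2/2$ for all $y$. Pinsker's inequality then gives $\|p(v+y)-p(v)\|_1\le\|y\|_\infty$. Also $\phi$ is 1-Lipschitz in the sup norm.

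**The algorithm.** Use (1) with
$$\delta=\frac1{3000},\quad L=\delta^2,\quad M=14+\log b,\quad\nu=\frac{\delta^2\rho}M,\quad\sigma_*=\frac1\nu,\quad n=\Big\lceil\frac{4b}{\nu^2}\Big\rceil .$$
Since $1-\beta_s\ge(C_s+14\rho)/(2M)$ and $g-1\le2\delta^2/M$,
$$\nu\le\delta^2(1-\beta_s),\qquad(g-1)C_s\le4\delta^2(1-\beta_s).\tag{11}$$

The estimate $\hat Z_j$ equals $x_\ell/\sigma_j(\ell)$ at a leaf. At an internal node $s$, it equals $\sum_{m=1}^jg^m\bar Y_m$, where $\bar Y_m$ averages $n8^m$ independent rollouts $Y_{j-m}(s)$.

The rollout $Y_j(s)$ returns 0 at a leaf. At an internal node, it computes $\hat Z_j$ at $s$ and at its children. It lets $\hat c$ be $\hat Z_j(s)-\beta_s\phi_s(\hat Z_j[s])$, clipped to $[-1,1]$. Then:

1. With probability $|\hat c|$, it returns $-\mathrm{sign}(\hat c)$.
2. Otherwise, with probability $1-\beta_s$, it returns 0.
3. Otherwise it returns $Y_j(s')$, for a child $s'$ drawn from $\hat p=p_s(\hat Z_j[s])$.

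Put $y_j=\mathbb EY_j$ and $Z_j=\mathbb E\hat Z_j$. Then $Z_{j+1}=g(Z_j+y_j)$ and $\mathrm{Var}\,\hat Z_j\le1/n$. In this appendix the residual is $c_j(s)=Z_j(s)-\beta_s\phi_s(Z_j[s])$.

**A norm on residuals.** Given a policy $p$, consider the walk that stops at $s$ with probability $1-\beta_s$ and otherwise moves according to $p_s$. Let $\|f\|_p$ be the expected sum of $|f|$ over the internal nodes visited, maximized over the starting node. Note that $\|1-\beta\|_p\le1$.

**Lemma 15.** *If $\|\beta\,\mathrm{KL}(p\|p')\|_p\le1/8$, then $\|f\|_{p'}\le10\|f\|_p$ for every $f$.*

*Proof.* By the chain rule and Pinsker's inequality, the two walk laws from any node are within total variation $1/4$.

Under $p$, the sum of $|f|$ exceeds $4\|f\|_p$ with probability at most $1/4$. So under $p'$ it does so with probability at most $1/2$. When the sum first exceeds that level, it is at most $5\|f\|_p$. Restarting the walk at the next node gives $\|f\|_{p'}\le5\|f\|_p+\frac12\|f\|_{p'}$. ∎

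**Lemma 16.** *Let $p^j$ be the policy $s\mapsto p_s(Z_j[s])$. Then $\|c_j\|_{p^j}\le\delta$ for all $j$.*

*Proof.* We have $|Z_0|\le\nu$ at leaves and $Z_0=0$ elsewhere. Since $\phi(0)=0$, this gives $|c_0|\le\nu$, and (11) proves the base case.

Assume the claim for $j$, and omit that index. The choice of $n$ gives $\mathbb E|\hat c-c|\le\nu$ and $\mathbb E\|\hat p-p\|_1\le\nu$. Since $|y|\le1$,
$$\big|y(s)+c(s)-(1-|c(s)|)\beta\langle p,y[s]\rangle\big|\le3\nu .$$
Unrolling this along the walk gives $\|y\|_\infty\le\delta+3\delta^2\le2\delta$.

Put $h(s)=y(s)-\beta\langle p,y[s]\rangle$. Then $|h+c|\le2\delta|c|+3\nu$. Hence $\|h+c\|_p\le5\delta^2$ and $\|h\|_p\le2\delta$. Next,
$$\beta\,\mathrm{Var}_p(y[s])\le\beta\langle p,y^2[s]\rangle-(y(s)-h(s))^2\le\big(\beta\langle p,y^2[s]\rangle-y(s)^2\big)+4\delta|h(s)| .$$
Along the walk, the expected sum of the bracketed term telescopes to $-y^2$ at the starting node. Therefore $\|\beta\,\mathrm{Var}_p(y)\|_p\le8\delta^2$.

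Let $c'$ and $p'$ be the residual and the policy of $Z+y$. By (9), $|c'|\le|c+h|+\beta\,\mathrm{Var}_p(y)$, so $\|c'\|_p\le13\delta^2$. Also by (9), Lemma 15 applies to $p$ and $p'$. Thus $\|c'\|_{p'}\le130\delta^2$.

Finally, multiply by $g$. By (9), (10) and (11),
$$|c_{j+1}|\le2|c'|+4\delta^2(1-\beta),\qquad\|\beta\,\mathrm{KL}(p'\|p^{j+1})\|_{p'}\le4\delta^2 .$$
A second use of Lemma 15 gives $\|c_{j+1}\|_{p^{j+1}}\le2640\delta^2\le\delta$. ∎

**Proof of Theorem 5.** The excess $G_j=Z_j-V/\sigma_j$ vanishes at leaves. By Lemma 16 and $|\phi-F|\le C$,
$$|G_j(s)|\le\delta+C_s+\beta_s\|G_j[s]\|_\infty .$$
Since $\delta+C_s\le M$ and $1-\beta_s\ge\rho/M$, induction gives $|G_j|\le M^2/\rho$.

So $\sigma_k(o)\hat Z_k(o)$ is within $2M^2\sigma_k(o)/\rho$ of $V(o)$ with probability at least $0.9$. This error is at most $\theta$ for
$$k=\Big\lceil\delta^{-2}\Big(\bar C+14\rho d+M\log\frac{2M^2}{\rho\nu\theta}\Big)\Big\rceil .$$
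Lemma 11 applies with $A=n$, and $R\le(b/\rho)^{O(1)}$ with a universal exponent. Hence
$$N(\theta)\le\kappa\theta^{-\kappa}(b/\rho)^{O(\bar C+\rho d)}.$$
Lemma 14 and $d\le e^{\rho d}/\rho$ complete the proof. ∎

## E Proof of Theorem 6

The upper bound is Theorem 5 with $b=2$, $\rho=\lambda^2$ and $\bar C\le\lambda^2d$.

For the lower bound, view the subtree as a game. At each level its owner, Max or Min, aims at a direction in $\{\pm1\}$. Play follows that direction with probability $(1+\lambda)/2$. The value of this game is $V$.

Put $n=\lceil100/\lambda\rceil$ and $r=\lfloor d/(4n^2)\rfloor$. A *step* is a pair of consecutive levels, one for each player.

**The copying block.** A block has $n^2$ steps and an input bit $z$. Each node at which a step starts carries an independent fair sign $\varsigma$.

Let $\omega$ and $\omega'$ be the realized directions at Max's level and Min's level of a step. The step has increment $\varsigma\omega$ if $z=1$, and $\varsigma\omega'$ if $z=0$.

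Each end node of the block carries an independent threshold $\tau$, uniform on $\{1,\dots,n\}$. Its output is $\mathbf 1\{\Sigma\ge\tau\}$, where $\Sigma$ is the sum of the increments on the path to it.

Fix any signs and thresholds.

- If $z=1$, Max can make the increments independent with mean $\lambda$. By Chebyshev's inequality, $\Sigma\ge n$ except with probability $99^{-2}$.
- If $z=0$, Min can likewise ensure $\Sigma\le0$ except with probability $100^{-2}$.

So the player favoured by $z$ can make the output equal to $z$, except with probability at most $99^{-2}$.

**Instance family.** Draw a fair secret bit $z_0$. A path below the first action operates a stack that initially holds only $z_0$. The path has $r$ stages of $2n^2$ steps each, and any remaining levels are ignored.

In a stage, a player *objects* if the realized directions at that player's levels in the first $n^2$ steps have positive sum.

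- If either player objects, the top entry is removed, unless it is the bottom entry $z_0$.
- Otherwise the last $n^2$ steps form a copying block whose input is the top entry. Its output is pushed on the stack.

Blocks at different nodes of the tree use independent signs and thresholds.

A leaf has value 0 if Max objected more than $r/8$ times. Otherwise it has value 1 if Min objected more than $r/8$ times. Otherwise its value is the top entry, which then lies at height at least $r/2$ above $z_0$. The objections and the stack heights depend only on the path.

All leaves below the second action have value $1/2$. Rewards are noiseless.

**Step 1: the value reveals the secret.** Fix the instance. Let $\Phi$ be the number of stack entries at or above the lowest entry that differs from $z_0$, with $\Phi=0$ if there is none.

The player favoured by $z_0$ tries to object exactly when $\Phi>0$. When $\Phi=0$, she also tries to make the copy correct. Call a stage *faulty* if either attempt fails. By Chebyshev's inequality, this has conditional probability at most $f=1/4000$, whatever the opponent does.

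A faulty stage raises $\Phi$ by at most one. Any other stage replaces $\Phi$ by $(\Phi-1)_+$. So her objections number at most twice the faulty stages. By Markov's inequality, they exceed $r/8$ with probability at most $16f$. Moreover,
$$\mathbb E\big[2^{\Phi_{\rm next}}-1\mid\text{past}\big]\le\tfrac34(2^\Phi-1)+f .$$
So $\Phi>0$ at the end with probability at most $4f$.

Hence $V\ge0.99$ if $z_0=1$, and $V\le0.01$ if $z_0=0$. An $\varepsilon$-good recommendation therefore determines $z_0$.

**Step 2: a block rarely needs its input.** A query to a block asks for the output at one end node. We generate the block lazily as queries arrive.

When a step out of some node is explored for the first time, draw its increment as a fair sign. For either input, this is equivalent to drawing $\varsigma$. The increments of the other steps out of that node are then functions of the input. Leave them unevaluated.

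Each query creates at most one such unevaluated step. So at the $i$th distinct query, $\Sigma$ is known to within $i-1$ without reading the input. The threshold at that end node is fresh. The input is therefore needed with conditional probability at most $2i/n$.

Read the input when it is needed, and in any case at query $m+1$, where $m=\lceil\sqrt n\rceil$. If the block receives $J$ distinct queries, then
$$\mathbb P(\text{the block reads its input})\le\Big(\frac{2m}n+\frac1m\Big)\mathbb EJ\le\frac5{\sqrt n}\,\mathbb EJ\le\pi\,\mathbb EJ,\qquad\pi:=\frac{\sqrt\lambda}2 .$$

**Step 3: composition.** Generate all blocks in this way. This leaves the law of the interaction unchanged.

Say that a block has height $h$ if its output is pushed at height $h$. Reading its input is one query to a block of height $h-1$, or a read of $z_0$ if $h=1$.

Let $T_h$ count the learner's samples whose value is the output of a block of height $h$. Then $\sum_hT_h\le T$, and $T_h=0$ for $h<r/2$. Let $I_h$ count the blocks of height $h$ that read their inputs. Summing Step 2 over those blocks gives
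$$\mathbb EI_h\le\pi\,(\mathbb ET_h+\mathbb EI_{h+1}).$$
Therefore $\mathbb EI_1\le\pi^{r/2}T$.

Until $z_0$ is read, the interaction is independent of it. So the average error probability over the family is at least $\frac12(1-\pi^{r/2}T)$. It follows that
$$T^\star(\varepsilon)\ge\tfrac34\,(4/\lambda)^{r/4}.$$
Since $n\le101/\lambda$, we have $r\ge\lambda^2d/(4\cdot101^2)-1$. This proves the lower bound. ∎
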